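\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Context Determines Width: A Two-Sided Law for Shared Representations in Mixed-Type Tabular Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many networks let the columns of a table interact only through a shared representation, such as a set of mixture slots. We determine what this bottleneck costs in flow matching, for every mixed-type distribution with finite variance. Let $\delta_j$ be the excess risk per column when each of the $n$ columns is predicted from a random context of $j$ columns. We prove that the least excess risk of a $b$-nat shared representation is $\max_j(\delta_j-b/j)_+$, up to a constant factor in the risk, a polylogarithmic factor in $b$, and an additive $O(b/n)$. The additive term and one logarithm are necessary. The lower bound allows arbitrary measurable encoders and heads, and a representation that is recomputed at every noise level. As consequences, the representation bottleneck is governed by the conditioning penalty of restricted attention, and sublinear width has exactly the same limiting risk as sublinear random context.
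\end{abstract}

\section{Introduction}

A generative model for tables has to reproduce the distribution of each column and the dependence among columns. Flow matching (Lipman et al.\ 2023) and its variational forms (Eijkelboom et al.\ 2024; Guzm\'an-Cordero et al.\ 2025) reduce both tasks to regression, in which one head per column predicts the clean value from a noisy row. All dependence is therefore carried by the information that the network passes between columns.

There are two common ways to pass it. A column can read other columns directly, as in attention. Alternatively, the network can compute one summary of the row and hand it to every column. Soft mixtures of experts (Puigcerver et al.\ 2024), inducing points (Lee et al.\ 2019), and non-causal linear attention (Katharopoulos et al.\ 2020) work in the second way, at a cost linear in the number of columns.

The FUSE architecture of Cha et al.\ (2026) uses both mechanisms, and its analysis distinguishes two bottlenecks. The \emph{conditioning bottleneck} arises when a head cannot see some columns, and they give an exact formula for its cost. The \emph{representation bottleneck} arises when the heads share too small a summary. They illustrate it with two Gaussian endpoint functions and one shared scalar. This leaves open when a shared representation is adequate for a given distribution, and how large it has to be.

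The usual communication argument does not answer this question, because it bounds dependence by the total amount of information exchanged. A flow recomputes its representation at a continuum of times, so even a one-bit representation can transmit an unlimited amount.

We show that the first bottleneck determines the second. Write $\cE^*(b)$ for the least excess risk per column at width $b$ nats, and $\delta_j$ for the conditioning penalty of a random context of $j$ columns. Our main result is that
\[
\cE^*(b)\approx\max_{1\le j\le n}\Bigl(\delta_j-\frac bj\Bigr)_+
\]
for each individual distribution, in the sense of Theorem~\ref{thm:law}. No smoothness, low-rank, or graphical structure is assumed. We make three contributions.

\begin{enumerate}
\item We prove an exchange inequality at a single noise level. For any set of columns, however large, a $b$-nat representation can improve on unrestricted exchange within that set by only $\widetilde O(b)$ noise variances in total.
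\item We compress a random context of $j$ columns to $5j\delta_j$ nats while losing a factor of five in risk. The two bounds match and give the width--risk law.
\item We derive consequences for slot architectures and for wide tables, and give examples showing which error terms are unavoidable.
\end{enumerate}

\section{Flow Matching with Restricted Contexts}

We fix the risk and define the penalties $\delta_j$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $C$ denotes an absolute constant that may change between occurrences.

\subsection{Endpoint Prediction}

Let $X=(X_1,\ldots,X_n)$ be a random row, with $n\ge2$. Each column is either numerical, with variance at most one, or a one-hot vector with at most $K$ levels. We take $K\ge2$ even when all columns are numerical. The joint law is arbitrary.

Let $G$ be an independent standard Gaussian vector. Dividing the linear path $tX+(1-t)G$ by $1-t$ gives
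\[
Y_s=\sqrt s\,X+G,\qquad s=\frac{t^2}{(1-t)^2}.
\]
The path stops at a time $T<1$, corresponding to $\bar s=T^2/(1-T)^2$. We omit $s$ when it is fixed and write $Y_A=(Y_k)_{k\in A}$ for $A\subseteq[n]$.

The marginal velocity is determined by the posterior means $m_k=\E[X_k\mid Y]$. The excess risk of a predictor $\widehat m$ is
\begin{equation}
\cE(\widehat m)=\frac1{2n}\int_0^{\bar s}\sum_{k=1}^n\E|\widehat m_k-m_k|^2\,ds.
\label{eq:risk}
\end{equation}
This is the flow matching loss with likelihood weighting (Kingma et al.\ 2021), so its unit is nats per column. By Pinsker's inequality, the excess cross-entropy of a categorical head is at least $\frac12\E|\widehat m_k-m_k|^2$. Our lower bounds therefore also apply to cross-entropy training with this weighting.

\subsection{Context Penalties}

If attention is confined to a set $A$, the best prediction of column $k\in A$ is $m_k^A=\E[X_k\mid Y_A]$. For a uniformly random set $A$ of size $j$, define
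\[
\delta_j=\frac1{2j}\,\E_A\int_0^{\bar s}\sum_{k\in A}\E|m_k^A-m_k|^2\,ds.
\]
This is the squared-loss conditioning penalty of Cha et al.\ (2026, Proposition~1), averaged over contexts. The I--MMSE identity (Guo, Shamai, and Verd\'u 2005) states that, for square-integrable $X$,
\begin{equation}
I(X_A;Y_{A,\bar s})=\frac12\int_0^{\bar s}\sum_{k\in A}\E|X_k-m_k^A|^2\,ds.
\label{eq:immse}
\end{equation}
Let $F_j$ be the average of the left side over sets of size $j$, with $F_0=0$. Then
\begin{equation}
\delta_j=\frac{F_j}j-\frac{F_n}n.
\label{eq:delta}
\end{equation}
In terms of differential entropy, $I(X_A;Y_A)=h(Y_A)-\sum_{k\in A}h(G_k)$. This is submodular in $A$, so $F_j$ is concave in $j$ and $\delta_1\ge\cdots\ge\delta_n=0$.

\section{Shared-Representation Architectures}

We next describe the class of predictors, and then one member of it that is nearly optimal.

\subsection{Width}

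A \emph{shared-representation predictor} computes a possibly randomized function $W_s$ of the noisy row and outputs
\[
\widehat m_k=g_k(s,Y_{k,s},W_s),\qquad k=1,\ldots,n.
\]
The encoder is any jointly measurable Markov kernel from $(s,Y_s)$ to a standard Borel space. The heads $g_k$ are arbitrary measurable functions and may differ between columns. Each head sees its own column exactly.

The predictor has \emph{width at most $b$} if $I(Y_s;W_s)\le b$ for every $s$. We write $\cE^*(b)$ for the infimum of \eqref{eq:risk} over these predictors.

A representation stored in $p$ bits has width at most $p\log2$. Conversely, at each $s$ the strong functional representation lemma (Li and El Gamal 2018) writes $W_s$ as a function of $Y_s$ and an independent seed, with entropy at most $b+\log(b+1)+C$ given the seed. Width is thus essentially the description length of the representation.

FUSE without its attention layers belongs to this class. Each token is updated by a combination of the transformed latent components, with weights that depend only on that token. We may therefore take $W_s$ to be the list of transformed components from all layers.

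\subsection{Resampled Contexts}
\label{sec:construction}

Broadcasting $j$ columns is wasteful, since most of their content may be irrelevant to the other columns. We broadcast an imputation of them instead. Fix an integer $1\le j\le n/2$.

Split the columns uniformly at random into sets $A_1,A_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For $i=1,2$, choose a uniform $j$-element subset $S_i$ of the complement of $A_i$. Given these sets and $Y$, draw independently
\[
U_i\sim\operatorname{Law}(Y_{S_i}\mid Y_{A_i}),\qquad i=1,2.
\]
The representation is $W=(A_1,S_1,S_2,U_1,U_2)$. For $k\in A_i$, the head evaluates the function $(y,u)\mapsto\E[X_k\mid Y_k=y,\,Y_{S_i}=u]$ at $(Y_k,U_i)$.

\section{Theoretical Analysis}

We first analyze this construction, then prove a converse for all predictors, and finally combine the two. The proofs are in Appendix~\ref{app:proofs}.

\paragraph{Context Compression.}
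The width needed to carry a context is proportional to the total penalty of that context.

\begin{proposition}
\label{prop:upper}
For every integer $1\le j\le n/2$, the predictor of Section~\ref{sec:construction} has width at most $5j\delta_j$ and excess risk at most $5\delta_j$.
\end{proposition}

\paragraph{Exchange Inequality.}
The converse compares a shared representation of the whole row with unrestricted exchange inside a subset. It holds at each noise level separately, so it can be integrated against any time weighting.

\begin{theorem}
\label{thm:exchange}
Fix $s>0$, and let $W$ be a randomized function of $Y=Y_s$ with $I(Y;W)\le b$. For all measurable heads $g_k$, every $A\subseteq[n]$, and every $\eps\in(0,1/2]$,
\[
\sum_{k\in A}\E|X_k-g_k(Y_k,W)|^2
\ \ge\
\sum_{k\in A}\E|X_k-m_k^A|^2
-\frac{C\log^2(K/\eps)}{s}\,\bigl(b+|A|\eps\bigr).
\]
\end{theorem}

The leading constant is exactly one. With $\eps=1/(2+|A|/b)$, the correction depends only logarithmically on $|A|$. A single shared bit may help every column in $A$ substantially, but the theorem says that those columns could then have obtained almost the same benefit from one another.

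The proof draws two independent copies of $(X_A,W)$ given $Y_A$. Knowing both representations leaves the noise in a typical column nearly Gaussian. The two copies then describe nearly the same Gaussian mixture for that column, and we show that their posterior means nearly agree.

\paragraph{Width--Risk Law.}
For $b>0$, define
\[
\Psi(b)=\max_{1\le j\le n}\Bigl(\delta_j-\frac bj\Bigr)_+,
\qquad
\Lambda_b=C_1\log^2\!\Bigl(K\Bigl(2+\frac nb\Bigr)\Bigr)\log\Bigl(2+\frac{n\bar s}b\Bigr),
\]
where $C_1\ge1$ is a sufficiently large absolute constant.

\begin{theorem}
\label{thm:law}
For every law of $X$ as above and every $b>0$,
\[
\cE^*(b)\ge\Psi(\Lambda_b\,b)
\qquad\text{and}\qquad
\cE^*(10b)\le15\,\Psi(b)+\frac{30b}n.
\]
\end{theorem}

The quantity $\cE^*$ involves an optimization over all encoders and heads. In contrast, $\Psi$ involves only the Bayes risks under random attention masks. In particular, if any width-$b$ network attains excess risk $\eta$, then a random context of any size $j\ge\Lambda_bb/\eta$ attains $2\eta$.

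\paragraph{Architectural Consequences.}
The first consequence links the two bottlenecks directly. By \eqref{eq:immse}, blocking attention between $A$ and $A^c$ has total penalty $I(Y_{A,\bar s};Y_{A^c,\bar s})$.

\begin{corollary}
\label{cor:cut}
For every $A\subseteq[n]$ and $b>0$,
\[
n\,\cE^*(b)\ge I(Y_{A,\bar s};Y_{A^c,\bar s})-2\Lambda_bb.
\]
If $n$ is even and $\mathsf I$ is the average of this mutual information over all $A$ of size $n/2$, then
\[
\frac{\mathsf I}{2\Lambda_1}\ \le\ \inf_{b\ge1}\bigl\{b+n\,\cE^*(b)\bigr\}\ \le\ 8\,\mathsf I+1.
\]
\end{corollary}

Thus width and total excess risk can be small together precisely when restricted attention across a random split is inexpensive, up to logarithms. The first inequality includes the split into numerical and categorical columns.

For wide tables, the constants and logarithms disappear.

\begin{corollary}
\label{cor:limit}
For any sequence of laws with $n\to\infty$ and with $K$ and $T$ fixed,
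\[
\lim_{\beta\downarrow0}\limsup_{n\to\infty}\cE^*(\beta n)
=
\lim_{\alpha\downarrow0}\limsup_{n\to\infty}\delta_{\lceil\alpha n\rceil}.
\]
\end{corollary}

The common value is the risk per column that unrestricted exchange can remove and that no representation of sublinear width can remove. The lower bound also covers real-valued slots in exact arithmetic, with only logarithmic dependence on the Lipschitz constant.

\begin{corollary}
\label{cor:slots}
Suppose $\widehat m_k=g_k(s,Y_{k,s},W_s)$, where $W_s\in[-B,B]^r$ is any measurable function of $(s,Y_s)$. Suppose each head is $H$-Lipschitz in its last argument for the supremum norm. With $b=r\log\lceil2+HB\sqrt{n\bar s}\,\rceil$,
\[
\cE(\widehat m)\ge\frac12\Psi(\Lambda_bb)-\frac1{2n}.
\]
\end{corollary}

For FUSE without attention, $r$ is the product of the depth, the number of latent components per layer, and the hidden dimension. The sizes of the expert subnetworks play no other role than through $B$ and $H$.

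\section{Examples}
\label{sec:examples}

The first example illustrates the law, and the other two test its error terms. Details for the latter two are in Appendix~\ref{app:examples}.

\paragraph{Power Laws.}
Suppose $\delta_j\asymp j^{-\alpha}$ for $j\le n/2$, where $0<\alpha<1$. The maximum defining $\Psi(b)$ is attained, up to constants, at $j\asymp b^{1/(1-\alpha)}$. Theorem~\ref{thm:law} gives
\[
\cE^*(b)=\widetilde\Theta\bigl(b^{-\alpha/(1-\alpha)}\bigr)
\]
whenever $b\ge1$ and $\Lambda_bb$ is at most a small constant times $n^{1-\alpha}$. Here $\widetilde\Theta$ hides powers of $\Lambda_b$. A scaling exponent for context size therefore determines the scaling exponent for width.

\paragraph{Paired Columns.}
Suppose the columns form $n/2$ independent pairs. Then
\begin{equation}
\delta_j=\delta_1\,\frac{n-j}{n-1}.
\label{eq:pairs}
\end{equation}
Attention to a single partner is Bayes optimal, whereas a shared representation needs $\Lambda_bb\ge n\delta_1/8$ to reach risk $\delta_1/4$. For identically distributed Gaussian pairs we moreover have
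\begin{equation}
\cE^*(b)\ge\delta_1e^{-4b/n}.
\label{eq:gausspairs}
\end{equation}
At $b=n\delta_1$ we have $\Psi(b)=0$. Yet for any fixed $\lambda$, \eqref{eq:gausspairs} gives $\cE^*(\lambda b)\ge(1-o(1))\,b/n$ as the correlation tends to zero. The additive term in Theorem~\ref{thm:law} is therefore necessary and has the right order.

\paragraph{Separated Scales.}
When groups of columns are resolved at different noise levels, they can use the same representation in turn. We construct tables of this kind for which $\cE^*(b)\ge\Psi(\lambda b)$ fails unless $\lambda\ge c\log\bar s$, where $c>0$ is absolute. Hence $\Lambda_b$ cannot be replaced by a constant.

\section{Conclusion}

We have characterized the cost of a shared representation in mixed-type flow matching by the conditioning penalties of random contexts. A compressed random context is nearly as good as the best learned summary of the same width. Recomputing the summary along the path does not overcome the bottleneck.

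The results concern population squared endpoint risk. The lower bounds apply to all networks in the class, but they are not lower bounds on the error of the terminal sample. The upper bound uses exact conditional distributions and does not provide a small network. The results are informative for wide tables, and they do not constrain the benchmark models of Cha et al.\ (2026), whose slots hold far more numbers than there are columns. The optimal power of the logarithm in Theorem~\ref{thm:exchange} remains open.

\section*{References}
\small
\begin{description}\itemsep0pt
\item Austin, T. 2019. The structure of low-complexity Gibbs measures on product spaces. \emph{Annals of Probability} 47.
\item Austin, T. 2020. Multi-variate correlation and mixtures of product measures. \emph{Kybernetika} 56.
\item Cha, S.; Lee, S.; Ko, D.; and Kim, H. 2026. FUSE: Feature-wise unified specialization with cross-column exchange for mixed-type tabular flow matching. arXiv:2608.07294.
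\item Chatterjee, S.; and Dembo, A. 2016. Nonlinear large deviations. \emph{Advances in Mathematics} 299.
\item Chen, J.; and Wu, Y. 2026. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
\item Chen, Z.; Mayn\'e i Comas, O.; Jin, Z.; Luo, D.; and Solja\v{c}i\'c, M. 2025. L$^2$M: Mutual information scaling law for long-context language modeling. arXiv:2503.04725.
\item Chung, Y.; Malik, D.; Schneider, J.; Li, Y.; and Singh, A. 2024. Beyond parameter count: Implicit bias in soft mixture of experts. arXiv:2409.00879.
\item Eijkelboom, F.; Bartosh, G.; Naesseth, C.; Welling, M.; and van de Meent, J.-W. 2024. Variational flow matching for graph generation. \emph{NeurIPS}.
\item Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis} 23.
\item Eldan, R. 2018. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geometric and Functional Analysis} 28.
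\item Gray, R.; and Wyner, A. 1974. Source coding for a simple network. \emph{Bell System Technical Journal} 53.
\item Guo, D.; Shamai, S.; and Verd\'u, S. 2005. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory} 51.
\item Guzm\'an-Cordero, A.; Eijkelboom, F.; and van de Meent, J.-W. 2025. Exponential family variational flow matching for tabular data generation. \emph{ICML}.
\item Jiang, W.; and Zhang, C.-H. 2009. General maximum likelihood empirical Bayes estimation of normal means. \emph{Annals of Statistics} 37.
\item Kang, G.; Liu, P.; Qian, B.; and Cheng, X. 2026. The noise-transmission burden of diffusion network: Why image prediction can outperform noise prediction. arXiv:2610.34834.
\item Katharopoulos, A.; Vyas, A.; Pappas, N.; and Fleuret, F. 2020. Transformers are RNNs: Fast autoregressive transformers with linear attention. \emph{ICML}.
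\item Kim, D. 2026. Analyzing learning-dynamics across loss and prediction choices for diffusion models. arXiv:2611.17967.
\item Kingma, D.; Salimans, T.; Poole, B.; and Ho, J. 2021. Variational diffusion models. \emph{NeurIPS}.
\item Klartag, B.; and Putterman, E. 2023. Spectral monotonicity under Gaussian convolution. \emph{Annales de la Facult\'e des Sciences de Toulouse} 32.
\item Lee, J.; Lee, Y.; Kim, J.; Kosiorek, A.; Choi, S.; and Teh, Y. W. 2019. Set Transformer: A framework for attention-based permutation-invariant neural networks. \emph{ICML}.
\item Levine, I.; and Weiss, Y. 2026. Diffusion models, denoiser architecture and creativity. arXiv:2605.16415.
\item Li, C. T.; and El Gamal, A. 2018. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory} 64.
\item Lipman, Y.; Chen, R. T. Q.; Ben-Hamu, H.; Nickel, M.; and Le, M. 2023. Flow matching for generative modeling. \emph{ICLR}.
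\item Montanari, A. 2008. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications} 19.
\item Puigcerver, J.; Riquelme, C.; Mustafa, B.; and Houlsby, N. 2024. From sparse to soft mixtures of experts. \emph{ICLR}.
\item Raghavendra, P.; and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.
\item Sanford, C.; Hsu, D.; and Telgarsky, M. 2023. Representational strengths and limitations of transformers. \emph{NeurIPS}.
\item Wentworth, J.; and Lorell, D. 2023. Natural latents: The math. \emph{AI Alignment Forum}.
\item Zhang, Z.; and Yeung, R. W. 1998. On characterization of entropy function via information inequalities. \emph{IEEE Transactions on Information Theory} 44.
\end{description}
\normalsize

\section*{Appendix}
\appendix

\section{Proofs}
\label{app:proofs}

We begin with Proposition~\ref{prop:upper}. Two lemmas about a single column then lead to Theorem~\ref{thm:exchange}, from which the remaining lower bounds follow.

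\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Let $a_i=|A_i|$, so that $j\le a_i$ and $j\le n-a_i$.

\emph{Risk.} Condition on the random sets and let $k\in A_i$. Given $Y_{A_i}$, the variable $U_i$ is independent of $Y$. Hence $m_k-m_k^{A_i}$ is orthogonal to every square-integrable function of $(Y_{A_i},U_i)$. Also, $(Y_{A_i},U_i)$ has the same law as $(Y_{A_i},Y_{S_i})$. These two facts give
\begin{align*}
\E|m_k-\widehat m_k|^2
&=\E|m_k-m_k^{A_i}|^2+\E|m_k^{A_i}-m_k^{S_i\cup\{k\}}|^2\\
&\le3\,\E|m_k-m_k^{A_i}|^2+2\,\E|m_k-m_k^{S_i\cup\{k\}}|^2.
\end{align*}
If $k$ is uniform in $A_i$, then $S_i\cup\{k\}$ is a uniform set of size $j+1$ and $k$ is uniform in it. Averaging and integrating over $s$ yields
\[
\cE(\widehat m)\le\sum_{i=1}^2\frac{a_i}n\,(3\delta_{a_i}+2\delta_{j+1})\le5\delta_j.
\]

\emph{Width.} The sets are independent of $Y$, and $U_1,U_2$ are independent given the sets and $Y$. With expectations taken over the sets,
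\[
I(Y_s;W_s)\le\sum_{i=1}^2\E\,I(Y_{A_i,s};Y_{S_i,s})
\le\sum_{i=1}^2\E\,I(Y_{A_i,\bar s};Y_{S_i,\bar s})
=\sum_{i=1}^2\bigl(F_j+F_{a_i}-F_{a_i+j}\bigr).
\]
The middle inequality is data processing, since $Y_s$ can be obtained in law from $Y_{\bar s}$ by rescaling and adding independent noise to each column. For $a\in\{a_1,a_2\}$, concavity gives $F_{a+j}-F_a\ge\frac j{n-a}(F_n-F_a)$. Substituting \eqref{eq:delta},
\[
F_j+F_a-F_{a+j}\le j\delta_j+\frac a{n-a}\,j\delta_a.
\]
The width is therefore at most $(2+a_1/a_2+a_2/a_1)\,j\delta_j\le5j\delta_j$.
\end{proof}

\subsection{Two Single-Column Lemmas}

Let $\cZ$ be either $\R$ or a set of at most $K$ points in a Euclidean space. Every scaled column $\sqrt sX_k$ takes values in such a set. Let $a(y)$ be a nearest point of $\cZ$ to $y$, with ties broken in a fixed order.

Suppose $Y=Z+G$, where $Z\in\cZ$ and $G$ is an independent standard Gaussian vector. The residual $R=Z-a(Y)$ satisfies
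\[
\mathbb P(|R|^2>x)\le Ke^{-x/8},\qquad x\ge0.
\]
For $\cZ=\R$ this holds because $R=-G$. For finite $\cZ$, the event $a(z+G)=z'$ requires $\langle G,z'-z\rangle\ge|z'-z|^2/2$. This has probability at most $e^{-|z'-z|^2/8}$, and a union bound applies. Integrating the tail gives
\[
\E\bigl[|R|^4\mathbf 1\{|R|^2>M\}\bigr]\le K(M^2+16M+128)e^{-M/8}.
\]
Fix $\eps\in(0,1/2]$ and put $\ell=\log(K/\eps)\ge1$. Taking $M=C_0\ell\ge1$ with a large absolute constant $C_0$, we obtain, for every law of $Z$ on $\cZ$,
\begin{equation}
\E\bigl[|R|^4\mathbf 1\{|R|^2>M\}\bigr]\le\eps.
\label{eq:tail}
\end{equation}

The first lemma bounds the gradient of a posterior expectation by its size.

\begin{lemma}
\label{lem:gradient}
Let $|\xi|\le1$, let $Z\in\cZ$ be square integrable, and let $Y=Z+G$ with $G$ standard Gaussian and independent of $(\xi,Z)$. Then
\[
\E\bigl|\Cov(\xi,Z\mid Y)\bigr|^2\le C\ell^2\Bigl(\E\bigl[\E[\xi\mid Y]^2\bigr]+\eps\Bigr).
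\]
\end{lemma}

\begin{proof}
Realize $Y$ as $O_1$, where $O_\tau=\tau Z+B_\tau$ and $B$ is a Brownian motion independent of $(\xi,Z)$. Let $\mathcal F_\tau$ be the filtration of $O$. The posterior of $(\xi,Z)$ given $\mathcal F_\tau$ is the prior reweighted by $\exp(\langle y,z\rangle-\tau|z|^2/2)$ at $y=O_\tau$.

Write $u(\tau,y)$ and $\mu(\tau,y)$ for the posterior means of $\xi$ and $Z$. They are smooth for $\tau>0$. Moreover, $\Sigma=\nabla\mu$ is the posterior covariance of $Z$, and $c=\nabla u$ is the posterior covariance of $\xi$ with $Z$. Below, $\tau\in[1,2]$ and all functions are evaluated at $(\tau,O_\tau)$.

\emph{Moment bounds.} The Hessian $\nabla^2u$ is the posterior mean of $(\xi-u)(Z-\mu)(Z-\mu)^\top$. Put $\lambda=\tr\Sigma$. Since $a(O_1)$ is $\mathcal F_\tau$-measurable,
\[
|c|^2\le\lambda,\qquad\|\nabla^2u\|_{\mathrm F}\le2\lambda,\qquad\lambda\le\E[\,|R|^2\mid\mathcal F_\tau].
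\]
All these quantities thus have moments of every order, uniformly in $\tau$. We have $c^\top\Sigma c\le M|c|^2+\lambda(\lambda-M)_+$, and $x\mapsto x(x-M)_+$ is convex and nondecreasing on $[0,\infty)$. Jensen's inequality and \eqref{eq:tail} give
\begin{equation}
\E[c^\top\Sigma c]\le M\,\E|c|^2+\eps.
\label{eq:drift}
\end{equation}

\emph{Evolution.} The function $u$ is a ratio of two solutions of $(\partial_\tau+\frac12\Delta)\phi=0$, and the logarithmic gradient of the denominator is $\mu$. Hence
\[
\partial_\tau u+\tfrac12\Delta u+\langle\mu,\nabla u\rangle=0.
\]
We also have $dO_\tau=\mu\,d\tau+d\widetilde B_\tau$, where $\widetilde B$ is the innovation Brownian motion. It\^o's formula, applied with the displayed equation and its gradient, gives
\[
du=\langle c,d\widetilde B\rangle,\qquad dc=-\Sigma c\,d\tau+\nabla^2u\,d\widetilde B.
\]
Set $f(\tau)=\E u^2$ and $J(\tau)=\E|c|^2$. By the moment bounds, these functions are absolutely continuous, and almost everywhere
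\begin{equation}
f'=J,\qquad J'=\E\|\nabla^2u\|_{\mathrm F}^2-2\,\E[c^\top\Sigma c].
\label{eq:evolution}
\end{equation}

\emph{The Hessian term.} Let $\mathcal Lu=\Delta u-\tau^{-1}\langle B_\tau,\nabla u\rangle$. Conditionally on $Z$, this is the Ornstein--Uhlenbeck operator of $B_\tau\sim\mathcal N(0,\tau I)$. For almost every value of $Z$, the function $u$ has two square-integrable derivatives under this Gaussian law. Gaussian integration by parts therefore gives
\[
J=-\E[u\,\mathcal Lu],\qquad\E(\mathcal Lu)^2=\E\|\nabla^2u\|_{\mathrm F}^2+J/\tau.
\]
By Cauchy--Schwarz and $\tau\ge1$, we get $\E\|\nabla^2u\|_{\mathrm F}^2\ge J^2/(f+\eps)-J$. Together with \eqref{eq:drift} and \eqref{eq:evolution}, this yields
\[
J'\ge\frac{J^2}{f+\eps}-\kappa J-2\eps,\qquad\kappa=2M+1\ge3.
\]

\emph{Conclusion.} Let $N=J/(f+\eps)=(\log(f+\eps))'$. Then
\[
N'=\frac{J'}{f+\eps}-N^2\ge-\kappa(N+1),
\]
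so $N(\tau)+1\ge N(1)e^{-\kappa(\tau-1)}$. Integrating over $[1,2]$ and using $0\le f\le1$,
\[
\frac{N(1)}{2\kappa}\le1+\log\frac{f(2)+\eps}{f(1)+\eps}\le1+\log(1+1/\eps).
\]
Thus $N(1)\le C\ell^2$, which is the assertion.
\end{proof}

The second lemma concerns two explanations of the same observation. Side information that says little about the noise in either explanation cannot separate their posterior means.

\begin{lemma}
\label{lem:replica}
Let $Z,Z'\in\cZ$ be square integrable. Suppose $Y-Z$ is standard Gaussian and independent of $Z$, and $Y-Z'$ is standard Gaussian and independent of $Z'$. If $V$ satisfies $I(V;Y\mid Z)\le\beta$ and $I(V;Y\mid Z')\le\beta$, then
\[
\E\bigl|\E[Z-Z'\mid Y,V]\bigr|^2\le C\ell^2(\beta+\eps).
\]
\end{lemma}

\begin{proof}
Let $\xi$ be an independent uniform sign. Put $\bar Z=Z$ if $\xi=1$ and $\bar Z=Z'$ otherwise. Let $P$ be the law of $(\xi,\bar Z,V,Y)$. Let $Q$ have the same marginal on $(\xi,\bar Z,V)$, with $Y$ redrawn as $\bar Z$ plus independent standard Gaussian noise. Then
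\[
\KL(P\|Q)=\tfrac12I(V;Y\mid Z)+\tfrac12I(V;Y\mid Z')\le\beta.
\]
Write $\langle\cdot\rangle_P$ and $\langle\cdot\rangle_Q$ for conditional expectations given $(Y,V)$, and $\|\cdot\|_P$ and $\|\cdot\|_Q$ for the $L^2$ norms.

\emph{Change of measure.} Let $\phi$ be vector valued with $|\phi|\le D$. Pinsker's inequality for the conditional laws and the chain rule for relative entropy give
\[
\bigl\|\langle\phi\rangle_P-\langle\phi\rangle_Q\bigr\|_P^2\le2D^2\beta.
\]
For a random variable $\zeta\in[0,1]$, the entropy inequality gives $\pm\E_P\zeta\le\beta+\log\E_Qe^{\pm\zeta}$. Since $e^\zeta\le1+2\zeta$ and $e^{-\zeta}\le1-\zeta/2$, it follows that
\[
\E_P\zeta\le2\E_Q\zeta+\beta,\qquad\E_Q\zeta\le2\E_P\zeta+2\beta.
\]
Taking $\zeta=|\langle\phi\rangle_Q|^2/D^2$ and combining the estimates, we obtain
\begin{equation}
\begin{aligned}
\|\langle\phi\rangle_P\|_P^2&\le4\|\langle\phi\rangle_Q\|_Q^2+10D^2\beta,\\
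\|\langle\phi\rangle_Q\|_Q^2&\le4\|\langle\phi\rangle_P\|_P^2+10D^2\beta.
\end{aligned}
\label{eq:transfer}
\end{equation}

\emph{Estimates under $Q$.} Under $P$ the sign is independent of $(Y,V)$, so $\langle\xi\rangle_P=0$. By \eqref{eq:transfer}, the variable $u=\langle\xi\rangle_Q$ satisfies $\|u\|_Q^2\le10\beta$. Under $Q$, Lemma~\ref{lem:gradient} applies conditionally on almost every value of $V$. Averaging it shows that $c=\Cov_Q(\xi,\bar Z\mid Y,V)$ satisfies
\[
\|c\|_Q^2\le C\ell^2(\beta+\eps).
\]
Let $R=\bar Z-a(Y)$ and $R_0=R\,\mathbf 1\{|R|^2\le M\}$. Under both $P$ and $Q$, the variable $Y-\bar Z$ is standard Gaussian and independent of $\bar Z$. Thus \eqref{eq:tail} gives $\|R-R_0\|_P^2\le\eps$ and $\|R-R_0\|_Q^2\le\eps$. Since $a(Y)$ is fixed by the conditioning,
\[
\langle\xi R_0\rangle_Q=c-\Cov_Q(\xi,R-R_0\mid Y,V)+u\,\langle R_0\rangle_Q.
\]
Therefore
\[
\|\langle\xi R_0\rangle_Q\|_Q^2\le3\bigl(\|c\|_Q^2+\eps+10M\beta\bigr)\le C\ell^2(\beta+\eps).
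\]

\emph{Return to $P$.} Apply \eqref{eq:transfer} with $\phi=\xi R_0$ and $D^2=M$, and then use $\|R-R_0\|_P^2\le\eps$. This gives $\|\langle\xi R\rangle_P\|_P^2\le C\ell^2(\beta+\eps)$. The lemma follows because
\[
\langle\xi R\rangle_P=\langle\xi\bar Z\rangle_P=\tfrac12\,\E[Z-Z'\mid Y,V].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exchange}}

\begin{proof}
We may assume that the heads are square integrable, since otherwise the left side is infinite. Put $Z=\sqrt sX$. Given $Y_A$, let $(Z_A',W')$ be a conditionally independent copy of $(Z_A,W)$, and set $V=(W,W')$.

\emph{Symmetrization.} For $k\in A$, let $\gamma_k=\sqrt s\,g_k(Y_k,W)$ and $\gamma_k'=\sqrt s\,g_k(Y_k,W')$. The errors $Z_k-\gamma_k$ and $Z_k'-\gamma_k'$ are independent and identically distributed given $Y_A$. Hence
\[
\E|Z_k-\gamma_k|^2\ge\tfrac12\,\E\bigl|(Z_k-Z_k')-(\gamma_k-\gamma_k')\bigr|^2.
\]
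The difference $\gamma_k-\gamma_k'$ is a function of $(Y_k,V)$. Replacing it by $\E[Z_k-Z_k'\mid Y_k,V]$ can only decrease the right side. Since $\frac12\E|Z_k-Z_k'|^2=s\,\E|X_k-m_k^A|^2$, we obtain
\begin{equation}
s\,\E|X_k-g_k(Y_k,W)|^2\ge s\,\E|X_k-m_k^A|^2-\tfrac12\,\E\bigl|\E[Z_k-Z_k'\mid Y_k,V]\bigr|^2.
\label{eq:symmetrization}
\end{equation}

\emph{Information budget.} As $W$ is independent of $X$ given $Y$, we have $I(W;Z_A,Y_A)\le b$. As $W'$ is independent of $(Z_A,W)$ given $Y_A$,
\[
I(W';Z_A,Y_A\mid W)\le I(W';Z_A,Y_A,W)=I(W';Y_A)\le b.
\]
Thus $I(V;Z_A,Y_A)\le2b$. Define $\beta_k=I(V;Y_k\mid Z_k)=I(G_k;V,Z_k)$. The noises $G_k$ are independent of one another and of $Z_A$, so
\[
\sum_{k\in A}\beta_k\le\sum_{k\in A}I(G_k;V,Z_A)\le I(G_A;V,Z_A)=I(G_A;V\mid Z_A)\le2b.
\]

Exchanging the two copies preserves the joint law and only reorders $V$. Hence $(Z_k',Y_k)$ has the law of $(Z_k,Y_k)$, and $I(V;Y_k\mid Z_k')=\beta_k$. By Lemma~\ref{lem:replica}, the subtracted term in \eqref{eq:symmetrization} is at most $C\ell^2(\beta_k+\eps)$. Summing over $k\in A$ and dividing by $s$ completes the proof.
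\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

\begin{proof}
\emph{Lower bound.} Consider a predictor of width at most $b$ and finite risk. For $A\subseteq[n]$, let
\[
D_A(s)=\sum_{k\in A}\Bigl(\E|m_k^A-m_k|^2-\E|\widehat m_k-m_k|^2\Bigr).
\]
The error $X_k-m_k$ is orthogonal to all square-integrable functions of $(Y,W)$. Therefore $D_A(s)$ is unchanged if $m_k$ is replaced by $X_k$.

Apply Theorem~\ref{thm:exchange} with $\eps=1/(2+n/b)$, for which $|A|\eps\le b$. This gives $D_A(s)\le\psi/s$, where
\[
\psi=Cb\log^2\bigl(K(2+n/b)\bigr)\ge b.
\]
Each column has total variance at most one, so also $D_A(s)\le n$. Using $\min\{n,\psi/s\}\le2n\psi/(\psi+ns)$,
\begin{equation}
\frac12\int_0^{\bar s}D_A(s)\,ds\le\psi\log\Bigl(1+\frac{n\bar s}\psi\Bigr)\le\Lambda_bb.
\label{eq:integrated}
\end{equation}
The average of the left side over sets of size $j$ is $j(\delta_j-\cE(\widehat m))$. Hence $\cE(\widehat m)\ge\delta_j-\Lambda_bb/j$ for every $j$. Since the risk is nonnegative, $\cE^*(b)\ge\Psi(\Lambda_bb)$.

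\emph{Upper bound.} Put $\eta=\Psi(b)+2b/n$. If $b\le\eta$, the heads $m_k^{\{k\}}$ need no representation and have risk $\delta_1\le\Psi(b)+b\le2\eta$.

Otherwise let $j=\lfloor b/\eta\rfloor$. Then $1\le j\le n/2$ and $j\ge b/(2\eta)$. From $\delta_j\le\Psi(b)+b/j$ we get $\delta_j\le3\eta$ and $j\delta_j\le2b$. Proposition~\ref{prop:upper} now gives $\cE^*(10b)\le15\eta$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:cut}]
By \eqref{eq:immse}, the total penalty of the split is
\[
I(X_A;Y_A)+I(X_{A^c};Y_{A^c})-I(X;Y)=I(Y_A;Y_{A^c}),
\]
with all terms evaluated at $\bar s$. Adding \eqref{eq:integrated} for $A$ and $A^c$ proves the first claim.

For $b\ge1$ we have $\Lambda_b\le\Lambda_1$, and $\Lambda_1\ge1$. Averaging the first claim therefore gives $\mathsf I\le2\Lambda_1(b+n\cE^*(b))$. For the other direction, $\mathsf I=2F_{n/2}-F_n=n\delta_{n/2}$. Proposition~\ref{prop:upper} with $j=n/2$ gives $n\cE^*(b)\le5\,\mathsf I$ at $b=1+\frac52\mathsf I$.
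\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Both outer limits exist by monotonicity. Theorem~\ref{thm:law} gives
\[
\cE^*(\beta n)\ge\delta_{\lceil\alpha n\rceil}-\beta\Lambda_{\beta n}/\alpha.
\]
The quantity $\beta\Lambda_{\beta n}$ does not depend on $n$ and tends to zero with $\beta$. Hence the left limit is at least the right limit.

For the reverse inequality, fix $\theta>0$ and $j<n$. Choose a uniform set $S$ of size $j$ and broadcast $W=(S,\,Y_S+\sqrt\theta\,G')$, where $G'$ is fresh standard Gaussian noise. The vector $Y_S$ has at most $jK$ coordinates, each of variance at most $1+\bar s$. The width is thus at most $\frac{jK}2\log(1+(1+\bar s)/\theta)$.

Use the heads $\E[X_k\mid Y_k,W]$. Each is at least as accurate as the Bayes predictor from the columns $S\cup\{k\}$ at noise parameter $s/(1+\theta)$. By \eqref{eq:immse}, a change of variables, and $F_{j+1}/(j+1)\le F_j/j\le\bar s/2$,
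\[
\cE(\widehat m)\le(1+\theta)\frac{F_j}j-\frac{F_n}n\le\delta_j+\frac{\theta\bar s}2.
\]
Given $\beta$ and $\theta$, take $j=\lceil\alpha n\rceil$ with $\alpha$ so small that the width is at most $\beta n$ for large $n$. Then $\limsup_n\cE^*(\beta n)$ exceeds the right limit by at most $\theta\bar s/2$. Let $\theta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slots}]
Let $q=\lceil2+HB\sqrt{n\bar s}\,\rceil$. Divide $[-B,B]$ into $q$ equal intervals and round each coordinate of $W_s$ to the midpoint of its interval. The rounded predictor has width at most $r\log q=b$, and each head moves by at most $HB/q$. Therefore
\[
\Psi(\Lambda_bb)\le\cE^*(b)\le2\cE(\widehat m)+\bar s\,(HB/q)^2\le2\cE(\widehat m)+\frac1n.\qedhere
\]
\end{proof}

\subsection{Derivations for the Examples}
\label{app:examples}

\paragraph{Paired columns.}
Write $k'$ for the partner of $k$, and let $\iota$ be the sum of $I(Y_{k,\bar s};Y_{k',\bar s})$ over the pairs. A uniform set of size $j$ contains a given pair with probability $j(j-1)/(n(n-1))$. Hence
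\[
F_j=jF_1-\iota\,\frac{j(j-1)}{n(n-1)}.
\]
Equation~\eqref{eq:delta} gives \eqref{eq:pairs} with $\delta_1=\iota/n$. In particular $\delta_{n/2}\ge\delta_1/2$, and Theorem~\ref{thm:law} gives the stated width requirement.

For identically distributed Gaussian pairs, $m_k$ is affine in $(Y_k,Y_{k'})$. Let $\omega$ be the coefficient of $Y_{k'}$, and take the columns to have unit variance. The Gaussian maximum-entropy bound gives
\[
\E|\widehat m_k-m_k|^2\ge\omega^2\,\E\Var(Y_{k'}\mid Y_k,W)\ge\omega^2\Var(Y_{k'}\mid Y_k)\,e^{-2I(Y_{k'};W\mid Y_k)}.
\]
The factor before the exponential equals $\E|m_k^{\{k\}}-m_k|^2$ and is the same for all $k$. Independence of the pairs gives $\sum_kI(Y_{k'};W\mid Y_k)\le2b$. Jensen's inequality and integration over $s$ prove \eqref{eq:gausspairs}. For unequal variances, apply the same argument separately to the first and second members of the pairs, for each of which the information sum is at most $b$.

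\paragraph{Separated scales.}
Fix integers $D\ge2$ and $q\ge1$, with $2q$ dividing $n$, and put $\bar s=D^{2q+1}$. Divide the $n/2$ independent pairs into $q$ equal groups. In group $i\in\{1,\ldots,q\}$, both columns of a pair equal $D^{-i}$ times the same uniform sign. Every column has terminal signal-to-noise ratio at least $2$. By \eqref{eq:pairs}, $\delta_{n/2}\ge c_0$ for an absolute constant $c_0>0$.

For $s\in[D^{2i-1},D^{2i+1})$, broadcast the posterior mean of each pair in group $i$, rounded to one of $D$ values with error at most $D^{-i-1}$. These intervals are disjoint, so the width is at most $b=\frac n{2q}\log D$.

A column in group $i$ predicts zero before its interval, the broadcast value during it, and $D^{-i}\operatorname{sign}(Y_k)$ afterwards. The three periods contribute at most
\[
\frac1{2D},\qquad\frac1{2D},\qquad\frac12\int_D^\infty4e^{-v/2}\,dv=4e^{-D/2}
\]
to its risk. Fix $D$ so large that their sum is at most $c_0/2$. Then $\cE^*(b)\ge\Psi(\lambda b)$ implies $c_0/2\ge c_0-2\lambda b/n$. It follows that $\lambda\ge c_0q/(2\log D)$, which is at least a constant multiple of $\log\bar s$.

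\section{Related Work}

\paragraph{Bottlenecks in Generative Networks.}
The question studied here and the conditioning penalty come from Cha et al.\ (2026). Levine and Weiss (2026) study denoisers whose entire output passes through a bottleneck. Kang et al.\ (2026) and Kim (2026) analyze risks under a linear input bottleneck. In our setting, each column has an exact and arbitrary nonlinear path around the bottleneck, so rank arguments do not apply. Chen et al.\ (2025) show that the state of an autoregressive model must grow with the mutual information between past and future. Theirs is a necessary condition, obtained from the fact that the state crosses the cut once. We are not aware of an earlier two-sided width--risk characterization that holds for every data law.

\paragraph{Expressivity of Slots and Attention.}
Chung et al.\ (2024) identify simple functions that a soft mixture with one expert cannot represent. Sanford, Hsu, and Telgarsky (2023) use communication complexity to separate attention from other architectures on specific tasks. Those results concern selected target functions. Theorem~\ref{thm:law} concerns the Bayes predictor of an arbitrary distribution and applies at any depth.

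\paragraph{Mixtures of Product Measures.}
When a single message is computed from the clean data, the analogous coding problem is that of Gray and Wyner (1974). Conditioning on a few random coordinates is a standard way to weaken dependence (Montanari 2008; Raghavendra and Tan 2012; Austin 2020). Proposition~\ref{prop:upper} combines this idea with conditional resampling. That operation is the copy construction of Zhang and Yeung (1998), and Wentworth and Lorell (2023) use it to build shared latent variables.

The closest precedents for our converse are the results on Gibbs measures with low gradient complexity (Chatterjee and Dembo 2016; Eldan 2018; Austin 2019). They deduce mean-field behavior from uniform covering or Gaussian-width bounds on the gradients of a potential. Theorem~\ref{thm:exchange} instead uses average squared error and an information constraint. It compares two prediction risks with leading constant one, and its error is only logarithmic in the number of columns.

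\paragraph{Gaussian Mixtures and Localization.}
Lemma~\ref{lem:replica} is related to the regret--Hellinger inequalities of empirical Bayes (Jiang and Zhang 2009; Chen and Wu 2026). Those compare the Bayes rules of two exact Gaussian mixtures, and the latter work obtains sharper logarithms for compactly supported scalar priors. Here the noise is only approximately Gaussian after conditioning, and the bound must be uniform over signal scales. The proof of Lemma~\ref{lem:gradient} uses stochastic localization (Eldan 2013) and the classical log-convexity method for the heat equation. Klartag and Putterman (2023) prove monotonicity of a closely related Rayleigh quotient for log-concave priors. We use the tail bound \eqref{eq:tail} in place of log-concavity.

\end{document}
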